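# Instrumenting Hazard Models When Only Survivors Are Observed

Claude

*Autonomous unpublished manuscript*

**Abstract.** The control function approach requires the instrument to be independent of the first-stage error, and survival generally destroys this independence. I ask whether survivors alone determine the causal hazard ratio when the amount of failure before sampling is unknown. The setting is a grouped-time proportional hazards model with time-constant regressors, an additive first stage whose error is independent of the instrument in the original cohort, and the same hazard index before and after sampling. One period of follow-up identifies the effect whenever the first-stage regression function takes at least three values, for any error distribution and any continuous control function. Two values suffice outside an explicit gamma-type family, within which even the sign can be unidentified. For a linear first stage and a polynomial control function, outside that family and under regularity and non-degeneracy conditions, I give a root-$n$ asymptotically normal estimator. Finally, suppose that there is an unknown non-degenerate frailty with finite mean, that the index is a polynomial unbounded below, and that the error's support has an accumulation point. Then two periods identify the effect and the pre-sample cumulative hazard, even with a binary instrument.

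**Keywords:** Control Function, 2SRI, Hazard Model, Left Truncation, Survivor Bias, Identification, Frailty

**JEL Classification:** C14, C26, C41

## 1 Introduction

Duration data often describe entities that have already lasted for some time. A loan enters a dataset because it has not defaulted, and a person enters a biobank because they are alive. This is harmless for a correctly specified hazard model with exogenous regressors, because a hazard already conditions on survival.

An instrumented hazard model also has a first stage, which does not condition on survival. Liu (2023) develops the control function version of the Prentice and Gloeckler (1978) model. The endogenous regressor is regressed on the instruments, and a polynomial in the residual is added to a complementary log-log (*cloglog*) regression. If both the instrument and the first-stage error affect the hazard, they become dependent among survivors. I show that running the first stage on the at-risk observations can then make the estimator converge to any nonzero number, even with normal data and no delayed entry.

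One could reweight survivors by their inverse survival probabilities. With delayed entry, however, these depend on the baseline hazard accumulated before entry, which the follow-up hazards do not reveal. So the question is: **can the first stage, and hence the causal effect, be recovered from the survivors without knowing how many entities failed before them?**

Under proportional hazards, the answer is yes, with one family of exceptions. The follow-up hazard reveals the shape of the selection and leaves only its intensity unknown. The intensity is then determined by requiring that undoing the selection restores independence. A wrong intensity can pass this test only if selection acts on the first-stage error like a translation. I characterize when that happens, and show that a third value of the instrument still identifies the effect.

Section 2 reviews related work. Section 3 gives the bias of the usual estimator, the identification theorem, a new estimator, and an extension to frailty. Section 4 discusses implementation, and Section 5 concludes. The proofs are in Appendices A–D.

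## 2 Literature Review

#### Instrumented Hazard Models and Survivor Bias

Residual inclusion in nonlinear models was advocated by Terza et al. (2008). Martínez-Camblor et al. (2019) add a parametric frailty to a Cox second stage and retain an ordinary first stage. Wang et al. (2023) and Tedesco et al. (2023) identify hazard ratios by other instrumental variable arguments, for samples in which the instrument conditions hold. Kianian et al. (2021) discuss left truncation for the compliers' hazard ratio, with a binary treatment and instrument.

Survivor bias itself is well known in Mendelian randomization; see Smit et al. (2019). The closest results are those of Vansteelandt, Dukes, and Martinussen (2018) and Vansteelandt, Walter, and Tchetgen Tchetgen (2018), who remove the bias under *additive* hazards. There, survival probabilities factorize, so the instrument conditions persist in suitable risk sets. Under proportional hazards the factorization fails. I know of no earlier identification theorem for the control function model in this case when pre-entry survival is unknown.

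#### Frailty and Selection

Elbers and Ridder (1982) identify the mixed proportional hazards model under a finite frailty mean. Ridder (1990) and Brinch (2011) treat grouped durations. In those results, survival is observed from the origin and regressors are exogenous. Theorem 3 requires neither, though it restricts the index to be a polynomial.

My exceptional family comes from the closure of the gamma family under survival (Vaupel et al., 1979; Abbring & van den Berg, 2007). Periodic factors like the one it contains are familiar from characterization theory (Ramachandran & Lau, 1991). Zhang et al. (2016) also use independence restrictions to identify structure under selection, in their case on the outcome of a regression. My estimator borrows pairwise conditioning from Kalbfleisch (1978) and Liang and Qin (2000), distance from independence from Manski (1983), and a continuum of moments from Carrasco and Florens (2000).

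## 3 Theory

### 3.1 The Control Function Model on a Sample of Survivors

#### Model Overview

Let $z$ be the instrument, $x$ the scalar endogenous regressor, and $D$ the period of failure. Periods are counted from the sampling date, so $D>0$ means that the entity survives to be sampled. I call such entities *entrants*.

**Assumption 1 (Cohort Model).** In the original cohort, $x=m(z)+v$, where $v$ has distribution $G$ and is independent of $z$, and $m(z)$ is not almost surely constant. For a continuous function $c$ and constants $0\le\Lambda_0<\Lambda_1<\dots<\Lambda_T$,
$$
\Pr(D>t\mid z,v)=\exp(-\Lambda_te^{\eta}),\qquad \eta:=\beta x+c(v),\qquad t=0,\dots,T. \tag{1}
$$

**Assumption 2 (Survivor Sampling).** The data are IID entrants followed for up to $T$ periods. Among entrants, censoring is independent of $D$ given $(z,x)$, and remaining uncensored through period $T$ has positive conditional probability.

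The failure probability in period $t$ is $F(\psi_t+\eta)$, where $F(u):=1-\exp(-e^u)$ and $\psi_t:=\log(\Lambda_t-\Lambda_{t-1})$. This is Liu's (2023) cloglog model with time-constant regressors. The parameter of interest is $\beta$. Write
$$
R(v):=\beta v+c(v),\qquad H(v):=e^{R(v)},\qquad\text{so that}\qquad e^\eta=e^{\beta m(z)}H(v).
$$

A *structure* is a choice of $\beta,m,c,G,(\Lambda_t)$ and the cohort distribution of $z$. Two structures are *equivalent* if they give the same distribution of $(z,x)$ among entrants and the same follow-up hazards. A quantity is *identified* if all structures equivalent to the true one agree on it.

**Remark 1.** Neither $\Lambda_0$ nor $\Pr(D>0)$ is assumed known. The substantive restriction is that the same index $\eta$ governs failure before and after entry. The identification results can be applied conditionally on exogenous controls or on age at entry, provided that the assumptions hold conditionally.

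#### What the Usual Estimator Estimates

Liu's (2023, Section 4) implementation discards an entity's observations after failure and then runs both stages. Let $\hat\beta_{\mathrm{2SRI}}$ be the resulting estimator with a linear control function and period dummies in both stages.

**Proposition 1 (Limit of the Person-Period Estimator).** *Under Assumptions 1 and 2, let $z$ and $v$ be non-degenerate normal scalars, $m(z)=\pi z$, $c(v)=\rho v$, and $\beta\ne0$. Suppose that there is no censoring before $T$, and that $T\ge2$ or $\Lambda_0>0$. With moments taken in the cohort, define*
$$
f:=\frac{\sum_{t=1}^T\Pr(D\ge t)\operatorname{Var}(\eta\mid D\ge t)}{\operatorname{Var}(\eta)\sum_{t=1}^T\Pr(D\ge t)},\qquad \chi:=\frac{\beta\operatorname{Cov}(x,\eta)}{\operatorname{Var}(\eta)}.
$$
*Then $0<f<1$ and, if $(1-f)\chi\neq1$,*
$$
\hat\beta_{\mathrm{2SRI}}\xrightarrow{p}\frac{\beta f}{1-(1-f)\chi}.
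$$
*The limit equals $\beta$ only if $\rho=0$ or $\rho=-\beta$. Holding fixed $\beta$, the baseline hazard, and the distribution of $\eta$, it can be any nonzero real number.*

*Proof.* See Appendix A.

**Remark 2.** With $\Lambda_0=0$ and $T\ge 2$, these designs satisfy the assumptions of Liu's Theorem 1, read as statements about the cohort. That theorem therefore needs a first-stage sample that has not been selected by survival. Without delayed entry, the first period supplies one. With delayed entry, no period does.

### 3.2 Identification

**Definition (Gamma Type).** The pair $(G,R)$ is of *gamma type* if there are $b\ne0$, $\Delta\ne0$, $k>0$, and $\tau>0$ such that

- $R(v+\Delta)=R(v)+b\Delta$ on the support of $G$, and
- the measure $\exp\{\tau H(v)-kbv\}\,G(dv)$ is invariant under translation by $\Delta$.

In the leading case, $R$ is linear and $H(v)$ has a gamma distribution with shape $k$ and rate $\tau$. The other cases differ from it by periodic factors. A pair is not of gamma type if $G$ is normal, logistic, Student $t$, or bounded on either side, or if $R$ is a polynomial of degree at least two.

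**Theorem 1 (Identification from Survivors).** *Under Assumptions 1 and 2 with $T\ge1$, $\beta$ is identified if either of the following holds at the true structure:*

*(a) the distribution of $m(z)$ is not concentrated on two points;*

*(b) $(G,R)$ is not of gamma type.*

*Under (b), $m$ is also identified up to an additive constant.*

*Proof.* See Appendix B.

The competing structures are restricted only by Assumption 1, and $v$ need not have a density or any moments. An instrument coded 0, 1, 2, such as an allele count with a nonzero additive effect, satisfies (a). The next result shows that the exception is real.

**Proposition 2 (The Exceptional Case).** *Under Assumptions 1 and 2, let $z\in\{0,1\}$, $m(z)=\pi z$, and $c(v)=\rho v$, with $\beta$, $\rho$, and $b:=\beta+\rho$ all nonzero. Let $H(v)$ be gamma distributed with rate $\tau$, and put $\tau_z:=\tau e^{-\beta\pi z}+\Lambda_0$. For each $\tilde\Lambda\in[0,\min(\tau_0,\tau_1))$, define*
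$$
\tilde\alpha:=\log\frac{\tau_0-\tilde\Lambda}{\tau_1-\tilde\Lambda}.
$$
*If $\tilde\alpha+\rho\pi\neq0$, there is an equivalent structure with pre-entry cumulative hazard $\tilde\Lambda$ and effect $\tilde\beta=b\tilde\alpha/(\tilde\alpha+\rho\pi)$. A continuum of effects is thus compatible with the data, whatever the value of $T$.*

*Proof.* See Appendix B.

For example, take $\pi=\beta=1$ and $\rho=-2$. Then $\tilde\alpha$ covers $[1,\infty)$ and $\tilde\beta=\tilde\alpha/(2-\tilde\alpha)$. Every effect in $(-\infty,-1)\cup[1,\infty)$ fits the data.

### 3.3 Root-$n$ Asymptotic Theory

For estimation, I return to Liu's specification and allow controls. Let $z=(z_1',z_2')'\in\mathbb R^d$ collect the controls and the excluded instruments, without a constant. Let $x=z'\pi+v$, add $z_1'\beta_1$ to the index in (1), and let $c$ be a polynomial of degree at most $Q$, where $Q\ge1$. After absorbing a constant into the baseline hazard,
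$$
\eta_\theta(z,x)=z'\alpha+R(x-z'\pi),\qquad R(v)=\sum_{q=1}^Qr_qv^q,\qquad \alpha=\beta\pi+(\beta_1',0')'.
$$
The parameter is $\theta:=(\pi,\alpha,r,\psi,\Lambda)$, where $\Lambda$ stands for $\Lambda_0$. The effect is recovered as $\beta=\pi_2'\alpha_2/\pi_2'\pi_2$.

#### Moment Functions

Even if $\Lambda$ were known, inverse survival weights could behave badly. When $\eta$ is normal and $\Lambda>0$, their second moment is proportional to $\mathbb E[\exp(\Lambda e^\eta)]=\infty$. I instead compare each pair of entrants with the pair obtained by exchanging their first-stage errors. Let $v_i:=x_i-z_i'\pi$ and
$$
w_{ij}:=(z_i,v_i,z_j,v_j),\qquad w_{ij}^*:=(z_i,v_j,z_j,v_i),
$$
$$
W_{ij}:=\Big[1+\exp\big\{-\Lambda(e^{z_i'\alpha}-e^{z_j'\alpha})(H(v_i)-H(v_j))\big\}\Big]^{-1}.
$$
The two arrangements are equally likely in the cohort. Weighting by $W_{ij}$, which lies in $(0,1)$, makes them equally likely among entrants as well.

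Put $\omega(w):=\exp(-\sum_l\cosh w_l)$. For $s\in\mathbb R^{2d+2}$, define
$$
k_{ij}(\theta)(s):=\omega(w_{ij})W_{ij}\big(e^{\mathrm is'w_{ij}}-e^{\mathrm is'w_{ij}^*}\big),\qquad \hat M(\theta):=\frac1{n(n-1)}\sum_{i\ne j}k_{ij}(\theta).
$$
I regard these as elements of the $L^2$ space of the standard normal distribution of $s$, with $\langle\cdot,\cdot\rangle$ denoting the real part of the inner product.

Let $a_{it}$ indicate that entity $i$ is at risk and observed in period $t$, let $y_{it}$ indicate failure, and let $F_{it}(\theta):=F(\psi_t+\eta_\theta(z_i,x_i))$. The *exchange estimator* $\hat\theta$ minimizes
$$
\hat C(\theta):=\frac1n\sum_{i=1}^n\sum_{t=1}^Ta_{it}\big(y_{it}-F_{it}(\theta)\big)^2+\|\hat M(\theta)\|^2
$$
over a set $\Theta$.

**Assumption 3 (Regularity and Non-Degeneracy).**

- Among entrants, $\mathbb E\|(z,x)\|^{2Q}<\infty$ and $\operatorname{Var}(z)$ is nonsingular.
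- $G$ has a positive, continuously differentiable density, and $(G,R)$ is not of gamma type.
- $\pi_2\ne0$, $\alpha\ne0$, and $R$ is not constant.
- The true value $\theta^0$ is interior to the compact convex set $\Theta$, which may contain negative values of $\Lambda$.

**Remark 3.** If $\alpha=0$ or $R$ is constant, survival creates no dependence and $\Lambda$ drops out of the moments. The assumption allows $\beta=0$ as long as some control affects the hazard. It also allows a binary instrument, a linear control function, and $\Lambda_0=0$.

**Theorem 2 (Consistency and Asymptotic Normality).** *In the model of this subsection, under Assumptions 1–3,*
$$
\sqrt n(\hat\theta-\theta^0)\xrightarrow{d}N(0,\Gamma^{-1}\Omega\Gamma^{-1}).
$$
*Here $\Omega:=\mathbb E[\zeta_i\zeta_i']$ and, with all terms evaluated at $\theta^0$,*
$$
\Gamma:=\mathbb E\sum_ta_{it}\nabla F_{it}\nabla F_{it}'+\langle J,J'\rangle,\qquad 
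\zeta_i:=\sum_ta_{it}(y_{it}-F_{it})\nabla F_{it}-2\langle J,\bar k_i\rangle,
$$
*where $J:=\nabla\mathbb E[k_{12}]$ and $\bar k_i:=\frac12\mathbb E[k_{ij}+k_{ji}\mid z_i,x_i]$ for $j\ne i$. The matrix $\Gamma$ is nonsingular, and the sample analogs of $\Gamma$ and $\Omega$ are consistent. Hence $\hat\beta:=\hat\pi_2'\hat\alpha_2/\hat\pi_2'\hat\pi_2$ is root-$n$ consistent and asymptotically normal.*

*Proof.* See Appendix C.

### 3.4 Extension: Residual Frailty

The control function may not absorb all unobserved heterogeneity. Return to the setting of Section 3.1, and multiply the hazard by an independent frailty $\varepsilon\ge0$ with an unknown distribution and mean one. Then (1) becomes
$$
\Pr(D>t\mid z,v)=L(\Lambda_te^\eta),\qquad L(s):=\mathbb E[e^{-s\varepsilon}]. \tag{2}
$$
Normalize $\Lambda_1-\Lambda_0=1$, absorbing a constant into $c$.

**Assumption 4 (Polynomial Index).** $R$ is a polynomial that is unbounded below, and the support of $G$ has a finite accumulation point.

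This covers every non-constant linear $R$ and every $R$ of odd degree. It excludes an even degree with a positive leading coefficient.

**Theorem 3 (Identification with Unknown Frailty).** *Let $T\ge2$, and consider the structures satisfying Assumptions 1, 2, and 4, with (2) in place of (1). Within this class:*

*(i) If $\varepsilon$ is non-degenerate, then $\beta$, $\Lambda_0$, and the distribution of $\varepsilon$ are identified, and $m$ is identified up to an additive constant.*

*(ii) If $\varepsilon=1$ almost surely, the same is true in every equivalent structure, so Theorem 1 applies.*

*Proof.* See Appendix D.

**Remark 4.** Within this class, identification of $\beta$ can fail only if three things coincide: $m(z)$ has two values, $(G,R)$ is of gamma type, and there is no residual frailty. Frailty helps because it makes the follow-up hazards depend on how much selection has already occurred.

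## 4 Implementation

The exchange estimator needs no life table and no density estimate.

1. Form the usual person-period data for the first term of $\hat C$.
2. Use one record per entrant for $\hat M$. Its squared norm has a closed form, since $\mathbb E_s[e^{\mathrm is'(w-\tilde w)}]=e^{-\|w-\tilde w\|^2/2}$. Exact evaluation takes $O(n^4)$ operations, whereas approximating the integral takes $O(n^2)$ per draw of $s$.
3. Minimize $\hat C$, which need not be convex, and apply the delta method to the sandwich variance.

Theorem 2 concerns the exact global minimizer at a fixed data-generating process. I do not claim efficiency or uniformity near the excluded cases, and I have not studied finite-sample performance.

## 5 Conclusion

Survival can badly distort the first stage of an instrumented proportional hazards model. With time-constant regressors and a common index before and after entry, the distortion is structured enough to be undone from the survivors themselves. A three-valued first-stage regression function always identifies the effect, and a two-valued one does so outside the gamma type. Estimation under an unknown frailty remains open, as does identification when the regressors changed in unobserved ways before entry.

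# Appendix

## A Proof of Proposition 1

Write $\eta=az+bx$, with $a=-\rho\pi$ and $b=\beta+\rho$. When $\hat\pi\neq0$, the second-stage regressors span the same space as $z$, $x$, and the dummies. The cloglog regression on the latter is correctly specified and has a concave log-likelihood, so its slopes $(\hat a,\hat b)$ are consistent. Matching coefficients gives $\hat\beta_{\mathrm{2SRI}}=\hat b+\hat a/\hat\pi$.

Let $\operatorname{Cov}_*$ be the average of the covariances given $D\ge t$, with weights proportional to $\Pr(D\ge t)$. Then $\hat\pi\xrightarrow{p}\operatorname{Cov}_*(z,x)/\operatorname{Cov}_*(z,z)$, so
$$
\hat\beta_{\mathrm{2SRI}}\xrightarrow{p}\operatorname{Cov}_*(z,\eta)/\operatorname{Cov}_*(z,x)
$$
whenever the denominator is nonzero.

By normality, the residuals from projecting $z$ and $x$ on $\eta$ are independent of $\eta$, and hence of survival. For linear combinations $X,Y$ of $(z,x)$, this gives the classical Pearson–Aitken selection formula
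$$
\operatorname{Cov}_*(X,Y)=\operatorname{Cov}(X,Y)-(1-f)\frac{\operatorname{Cov}(X,\eta)\operatorname{Cov}(Y,\eta)}{\operatorname{Var}(\eta)}.
$$
Substituting $\operatorname{Cov}(z,\eta)=\beta\operatorname{Cov}(z,x)$ yields the stated limit.

A density proportional to $e^{-U}$ on $\mathbb R$, with $U''>0$, has variance at most $\mathbb E[1/U'']$ (Brascamp & Lieb, 1976). For $\eta$ given $D\ge t$, we have $U''=1/\operatorname{Var}(\eta)+\Lambda_{t-1}e^\eta$. The variance is therefore strictly reduced whenever $\Lambda_{t-1}>0$, and $0<f<1$.

The limit equals $\beta$ exactly when $\chi=1$. If $b=0$, then $\chi=1$. Otherwise,
$$
\chi=A+(1-A)\beta/b,\qquad A:=\operatorname{Var}(\beta\pi z)/\operatorname{Var}(\eta)\in(0,1),
$$
which equals one only if $\rho=0$. By adjusting the distributions of $z$ and $v$, we can choose $A$ and $b\neq0$ freely while fixing the distribution of $\eta$, and hence $f$. So $\chi$ takes every real value, and the limit takes every nonzero value. ∎

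## B Proofs of Theorem 1 and Proposition 2

### A Translation Lemma

For a measure $G$, write $G_\Delta(A):=G(A+\Delta)$.

**Lemma 1.** *Let $G$ be a probability measure, let $H=e^R$ be continuous, and let $\Delta\ne0$. Suppose that, for constants $\gamma,\kappa,\epsilon$,*
$$
H(u+\Delta)=e^\gamma H(u)\ \text{ on }\operatorname{supp}G,\qquad G_\Delta=e^{\kappa+\epsilon H}G.
$$
*Then $\gamma\ne0$, $\tau:=-\epsilon/(e^\gamma-1)>0$, and $(G,R)$ is of gamma type with $b=\gamma/\Delta$ and $k=\kappa/\gamma$.*

*Proof.* The measures $G_\Delta$ and $G$ have the same null sets. Hence the support is invariant under translation by $\pm\Delta$, and $I:=[0,|\Delta|)$ has positive mass.

If $\gamma=0$, then $p:=e^{\kappa+\epsilon H}$ is periodic on the support, so $G(I+n\Delta)=\int_Ip^n\,dG$ for all $n\in\mathbb Z$. Since $p^n+p^{-n}\ge2$, the total mass would be infinite. Thus $\gamma\ne0$.

The measure $\Pi:=e^{\tau H}G$ satisfies $\Pi_\Delta=e^\kappa\Pi$, so
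$$
1=\int_I\sum_{n\in\mathbb Z}\exp\{n\kappa-\tau e^{n\gamma}H(u)\}\,\Pi(du).
$$
The series must converge for some $u$. Convergence in the direction $n\gamma\to-\infty$ requires $\kappa/\gamma>0$. Convergence in the other direction then requires $\tau>0$. Finally, $kb\Delta=\kappa$, so $e^{-kbu}\Pi(du)$ is invariant under translation by $\Delta$. ∎

### Proof of Theorem 1

#### Part 1 – Equivalence Implies a Translation Identity

Take an equivalent structure and mark it with tildes. In both structures, normalize $\Lambda_1-\Lambda_0=1$ by absorbing a constant into $c$. Then $h:=e^\eta=-\log\Pr(D>1\mid D>0,z,x)$ is observed. The distribution of $x$ given $z$ among entrants is
$$
\nu_z(dx)\propto e^{-\Lambda_0h(z,x)}\,G(dx-m(z)).
$$
Restrict $z$ to a set of probability one on which $\nu_z=\tilde\nu_z$ and $h(z,\cdot)=\tilde h(z,\cdot)$ holds $\nu_z$-almost everywhere. Fix $z_0$ in this set, and shift the errors so that $m(z_0)=\tilde m(z_0)=0$. These normalizations do not affect the gamma-type property.

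Put $\delta:=\Lambda_0-\tilde\Lambda_0$. Comparing the structures at $z_0$ gives $\tilde H=H$ $G$-almost everywhere and $\tilde G\propto e^{-\delta H}G$. For general $z$, define
$$
\alpha:=\beta m(z),\quad\tilde\alpha:=\tilde\beta\tilde m(z),\quad\Delta:=\tilde m(z)-m(z),\quad\gamma:=\tilde\alpha-\alpha.
$$
Substitute $x=u+\tilde m(z)$. Equality of the hazards gives $h=e^\alpha H(u+\Delta)=e^{\tilde\alpha}H(u)$ for $G$-almost every $u$. Equality of the distributions gives $e^{-\Lambda_0h}G_\Delta\propto e^{-\tilde\Lambda_0h}\tilde G$. Using continuity of $H$, we obtain, for a constant $\kappa$ depending on $z$,
$$
H(u+\Delta)=e^\gamma H(u)\ \text{ on }\operatorname{supp}G,\qquad G_\Delta=\exp\{\kappa+\delta(e^{\tilde\alpha}-1)H\}\,G. \tag{B.1}
$$

If $\Delta=0$ for every $z$, then $\tilde m=m$ and $\gamma=0$. Since $m$ is not identically zero, $\tilde\beta=\beta$. Otherwise, Lemma 1 shows that $(G,R)$ is of gamma type. This proves the claims under (b).

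#### Part 2 – A Third Value

Suppose that $\Delta\ne0$ at some point, and use the subscript 1 for quantities evaluated there. Lemma 1 gives $\gamma_1\ne0$, $b=\gamma_1/\Delta_1$, and $\tau>0$. Applied to $\tilde G\propto e^{-\delta H}G$, it also gives $\tau+\delta>0$.

The function $R(u)-bu$ is continuous and $\Delta_1$-periodic on the support of $G$, so it is bounded there. For any $z$, each translation by $\Delta$ preserves the support and adds $\gamma-b\Delta$ to this function. Hence $\gamma=b\Delta$, that is,
$$
(b-\beta)m(z)=(b-\tilde\beta)\tilde m(z). \tag{B.2}
$$

Next, let $\Pi:=e^{\tau H}G$. By (B.1),
$$
\Pi_\Delta=e^{\kappa+\xi H}\Pi,\qquad \xi:=\tau(e^\gamma-1)+\delta(e^{\tilde\alpha}-1),
$$
and $\xi_1=0$ by the definition of $\tau$. Translating by $\Delta$ and $\Delta_1$ in the two possible orders must give the same measure. Therefore $\xi e^{\gamma_1}H=\xi H$ almost everywhere, so $\xi=0$ for every $z$. Equivalently,
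$$
\tau e^{-\alpha}+\delta=(\tau+\delta)e^{-\tilde\alpha}. \tag{B.3}
$$

By (B.3), $\alpha=0$ if and only if $\tilde\alpha=0$. Since $\gamma_1\ne0$, both $\alpha_1$ and $\tilde\alpha_1$ are nonzero. In particular, $\beta$ and $\tilde\beta$ are nonzero. Evaluating (B.2) at the same point shows that $b=\beta$ if and only if $b=\tilde\beta$, and in that case $\tilde\beta=\beta$.

In the remaining case, (B.2) gives $\tilde\alpha=\lambda\alpha$ for a constant $\lambda$, with $\lambda\ne1$ because $\gamma_1\ne0$. The function
$$
\alpha\mapsto\tau e^{-\alpha}+\delta-(\tau+\delta)e^{-\lambda\alpha}
$$
has at most one critical point, and so at most two zeros. By (B.3), $\beta m(z)$ takes at most two values. This contradicts (a). ∎

### Proof of Proposition 2

Here $h=e^{-\rho\pi z+bx}$. Given $z$, the distribution of $h$ among entrants is gamma with some shape $k$ and rate $\tau_z$.

Define a second structure by
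$$
\tilde\pi:=(\tilde\alpha+\rho\pi)/b,\qquad \tilde\beta:=\tilde\alpha/\tilde\pi,\qquad \tilde c(v):=(b-\tilde\beta)v,\qquad \tilde\Lambda_t:=\tilde\Lambda+\Lambda_t-\Lambda_0.
$$
Let $e^{bv}$ be gamma with shape $k$ and rate $\tau_0-\tilde\Lambda$. Then $\tilde h=e^{\tilde\alpha z+b(x-\tilde\pi z)}=h$, so the follow-up hazards agree.

Among entrants, the new rate of $h$ given $z$ is $(\tau_0-\tilde\Lambda)e^{-\tilde\alpha z}+\tilde\Lambda=\tau_z$. As $x$ is a function of $(z,h)$, its conditional distribution agrees too. The cohort probability of $z=1$ can be chosen to match the entrants' probability.

Finally, $\tau_0\ne\tau_1$, so $\tilde\alpha$ is strictly monotone in $\tilde\Lambda$. Since $b\rho\pi\ne0$, distinct values of $\tilde\alpha$ give distinct values of $\tilde\beta$. ∎

## C Proof of Theorem 2

Superscript 0 marks true values. Let $B$ be the log density of $G$, let $P_Z$ be the cohort distribution of $z$, and let $M(\theta):=\mathbb E[k_{12}(\theta)]$.

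#### Part 1 – The Exchange Moments

Let $P_\theta$ be the distribution of $(z,x-z'\pi)$ among entrants. Define $S_\theta(z,u):=\exp(-\Lambda e^{z'\alpha}H(u))$ and the locally finite measure $P^\circ_\theta:=P_\theta/S_\theta$. Writing $S_{ij}:=S_\theta(z_i,u_j)$, we have
$$
W_{12}=\frac{S_{12}S_{21}}{S_{11}S_{22}+S_{12}S_{21}}.
$$
So $U_\theta:=\omega W_{12}S_{11}S_{22}$ is positive, smooth, and unchanged when $u_1$ and $u_2$ are exchanged. Consequently, $M(\theta)$ is the Fourier transform of the finite signed measure
$$
\sigma_\theta:=U_\theta\,\{P^\circ_\theta\otimes P^\circ_\theta-(P^\circ_\theta\otimes P^\circ_\theta)^*\},
$$
where the star denotes the exchange. By Fourier uniqueness, $M(\theta)=0$ if and only if
$$
P_\theta^\circ(A\times E)\,P_\theta^\circ(A'\times E')=P_\theta^\circ(A\times E')\,P_\theta^\circ(A'\times E)
$$
for all bounded Borel sets $A,A',E,E'$. This says that $P^\circ_\theta$ is a product measure. In particular, $M(\theta^0)=0$.

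If $\eta_\theta=\eta_{\theta^0}$, the log density of $P^\circ_\theta$ relative to $P_Z\otimes du$ is, up to a constant,
$$
B\big(u+z'(\pi-\pi^0)\big)+(\Lambda-\Lambda^0)e^{z'\alpha}H(u). \tag{C.1}
$$

#### Part 2 – Global Identification

The population criterion $C$ satisfies
$$
C(\theta)-C(\theta^0)=\mathbb E\sum_ta_{it}\big(F_{it}(\theta)-F_{it}(\theta^0)\big)^2+\|M(\theta)\|^2.
$$
Suppose that this is zero. Then, for almost every $z$, $\psi_t+\eta_\theta=\psi_t^0+\eta_{\theta^0}$ as polynomials in $x$. Let $\ell\ge1$ be their degree.

If $\ell\ge2$, the coefficients on $x^\ell$ and $x^{\ell-1}$ show that $z'(\pi-\pi^0)$ is constant. Thus $\pi=\pi^0$, and then $r=r^0$, $\alpha=\alpha^0$, and $\psi=\psi^0$. If $\ell=1$, then $R(v)=R^0(v)=bv$, $\psi=\psi^0$, and $\alpha-b\pi=\alpha^0-b\pi^0$.

In both cases $\eta_\theta=\eta_{\theta^0}$. By Part 1, (C.1) is the sum of a function of $z$ and a function of $u$, for almost every $z$ and, by continuity, all $u$.

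Suppose that $\pi\ne\pi^0$, so that $\ell=1$. Subtract (C.1) at two values of $z$ for which $z'(\pi-\pi^0)$ differs. After shifting $u$, this gives $B(u+\Delta)-B(u)=\kappa+\epsilon e^{bu}$ for some constants with $\Delta\ne0$. Lemma 1 then implies gamma type, contrary to Assumption 3.

Hence $\pi=\pi^0$ and $\alpha=\alpha^0$. Both $e^{z'\alpha}$ and $H$ are non-constant, so additivity of (C.1) forces $\Lambda=\Lambda^0$. Thus $\theta^0$ is the unique minimizer.

#### Part 3 – Nonsingularity of $\Gamma$

All functions in this part are evaluated at the truth unless stated otherwise. Suppose that $\dot\theta'\Gamma\dot\theta=0$. Since $F'>0$, the first term of $\Gamma$ gives
$$
\dot\psi_t+z'\dot\alpha+\dot R(v)-\frac{dR(v)}{dv}\,z'\dot\pi=0
$$
for almost every $z$ and all $v$, where $\dot R(v):=\sum_q\dot r_qv^q$. Nonsingularity of $\operatorname{Var}(z)$ implies $\dot\psi=0$, $\dot r=0$, and $\dot\alpha=(dR/dv)\dot\pi$. If $\ell\ge2$, then $\dot\pi=\dot\alpha=0$. If $\ell=1$, then $\dot\alpha=b\dot\pi$.

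In either case, the index is constant along the line $\theta_e:=\theta^0+e\dot\theta$, so (C.1) applies on it. The derivative of (C.1) at $e=0$ is
$$
\phi(z,u):=z'\dot\pi\,\frac{dB(u)}{du}+\dot\Lambda e^{z'\alpha}H(u).
$$

The second term of $\Gamma$ gives $\dot\theta'J=0$. For a smooth, compactly supported $\varphi$, Fourier inversion expresses $\int\varphi\,d\sigma_{\theta_e}$ as the integral of $M(\theta_e)(s)$ against a rapidly decreasing function of $s$. The $e$-derivative of $M(\theta_e)(s)$ is uniformly $O(1+\|s\|)$, by the bound at the start of Part 4. Hence $\int\varphi\,d\sigma_{\theta_e}$ has derivative zero at $e=0$.

We can also differentiate the density of $\sigma_{\theta_e}$ directly, since $\varphi$ has compact support. The term in braces in its definition vanishes at $e=0$, so the derivative is a positive function times
$$
\phi(z_1,u_1)+\phi(z_2,u_2)-\phi(z_1,u_2)-\phi(z_2,u_1).
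$$
Here $z_1,z_2$ denote two values of the full vector $z$. As $\varphi$ is arbitrary, this expression vanishes almost everywhere. So, for almost every $(z_1,z_2)$,
$$
(z_1-z_2)'\dot\pi\,\frac{dB(u)}{du}+\dot\Lambda\big(e^{z_1'\alpha}-e^{z_2'\alpha}\big)H(u)
$$
is constant in $u$.

If $\dot\pi\ne0$, then $\ell=1$ and $B(u)=c_0+c_1u+c_2e^{bu}$ for some constants. Lemma 1 again gives gamma type, a contradiction. Therefore $\dot\pi=\dot\alpha=0$, and then $\dot\Lambda=0$.

#### Part 4 – The Limit Distribution

The logistic function has bounded derivatives, and $\omega(w)$ decays faster than the exponential of any polynomial in $\|w\|$ can grow. Thus $k_{ij}(\theta)(s)$ and its first three $\theta$-derivatives are bounded uniformly over the data and $\Theta$, the derivative of order $p$ by a constant times $(1+\|s\|)^p$.

Integrating the usual U-statistic variance bound over $s$ gives pointwise convergence in probability of $\hat M$ and its first two derivatives. The bound on the next derivative makes the convergence uniform on $\Theta$. Hoeffding's decomposition similarly gives
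$$
\mathbb E\Big\|\hat M(\theta^0)-\frac2n\sum_i\bar k_i\Big\|^2=O(n^{-2}).
$$

The function $F$ and its first two derivatives are bounded. The least-squares summand and its first two derivatives are therefore dominated by a constant times $(1+\|(z,x)\|)^{2Q}$, and they obey a uniform law of large numbers. The same moment condition gives $\zeta_i$ a finite variance, and $\mathbb E[\zeta_i]=0$.

Uniform convergence and Part 2 imply that $\hat\theta$ is consistent. Moreover,
$$
\nabla\hat C(\theta^0)=-\frac2n\sum_i\zeta_i+o_p(n^{-1/2}),
$$
and the Hessian of $\hat C$ converges to $2\Gamma$ uniformly over shrinking neighborhoods of $\theta^0$. By Part 3 and a Taylor expansion,
$$
\sqrt n(\hat\theta-\theta^0)=\Gamma^{-1}n^{-1/2}\sum_i\zeta_i+o_p(1).
$$
The central limit theorem gives the stated limit.

For the variance, estimate $J$ by $\nabla\hat M(\hat\theta)$, and estimate $\bar k_i$ by the average of $(k_{ij}+k_{ji})/2$ over $j\neq i$ at $\hat\theta$. The kernel is bounded and Lipschitz in $\theta$, so the average squared error of the latter estimates is $o_p(1)$. Together with the uniform laws above, this gives consistency of the sample analogs of $\Gamma$ and $\Omega$. The claim for $\hat\beta$ follows from the delta method. ∎

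## D Proof of Theorem 3

In this appendix, primes denote derivatives. Put $K:=-\log L$ and $\mu:=K'$. The function $K$ is analytic on $(0,\infty)$. The function $\mu(s)=\mathbb E[\varepsilon e^{-s\varepsilon}]/L(s)$ is positive and non-increasing, with $\mu(0)=1$. It is constant exactly when $\varepsilon$ is degenerate.

For $t=1,2$, the data determine
$$
q_t:=-\log\Pr(D>t\mid D\ge t,z,x)=\Phi_t(e^\eta),
$$
where
$$
\Phi_t(h):=K(\Lambda_th)-K(\Lambda_{t-1}h)=(\Lambda_t-\Lambda_{t-1})\,hA_t(h)
$$
and $A_t(h)$ is the average of $\mu(\lambda h)$ over $\lambda\in[\Lambda_{t-1},\Lambda_t]$.

Take an equivalent structure, marked with tildes. For almost every $z$, the functions $q_t(z,\cdot)$ and $\tilde q_t(z,\cdot)$ are real-analytic and agree on a set with an accumulation point. They therefore agree for all real $x$. Fix such a $z$.

#### Part 1 – The Index

We have $A_2\le A_1$, and both tend to one as $h\to0$. Since $\eta$ is unbounded below in $x$,
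$$
\Lambda_2-\Lambda_1=\sup_x\,q_2/q_1=\tilde\Lambda_2-\tilde\Lambda_1. \tag{D.1}
$$
Let $x$ tend to infinity in a direction in which $\tilde\eta\to-\infty$. Then $q_1\to0$, and $q_2/q_1$ tends to its supremum. Hence $A_2(e^\eta)/A_1(e^\eta)\to1$.

The non-constant polynomial $\eta$ tends to $+\infty$ or $-\infty$ in this direction. Suppose that it tends to $+\infty$, and let $\bar\lambda:=(\Lambda_0+\Lambda_1)/2$. Monotonicity of $\mu$ gives
$$
\frac{A_1(h)}{A_2(h)}\ge\frac12\left(\frac{\mu(\bar\lambda h)}{\mu(\Lambda_1h)}+1\right)\ge1.
$$
Thus $\mu(ps)/\mu(s)\to1$ as $s\to\infty$, where $p:=\Lambda_1/\bar\lambda>1$. It follows that $p^n\mu(p^n)\to\infty$. But $\Phi_1(h)\ge h\mu(\Lambda_1h)$, which contradicts $q_1\to0$.

So $\eta\to-\infty$ as well. Both $\log q_1-\eta$ and $\log q_1-\tilde\eta$ then tend to zero. The polynomial $\eta-\tilde\eta$ tends to zero, so it vanishes identically.

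#### Part 2 – The Frailty and the Pre-Entry Hazard

By Part 1, $\Phi_t=\tilde\Phi_t$ on an interval, and hence on $(0,\infty)$. Since $\int_0^\infty|\mu'|\le1$, the Mellin transform
$$
N(\xi):=\int_0^\infty h^{-\mathrm i\xi}\mu'(h)\,dh,\qquad\xi\in\mathbb R,
$$
is well defined and continuous. Transforming $\Phi_t''=\tilde\Phi_t''$ gives
$$
(\Lambda_t^s-\Lambda_{t-1}^s)N(\xi)=(\tilde\Lambda_t^s-\tilde\Lambda_{t-1}^s)\tilde N(\xi),\qquad s=1+\mathrm i\xi,\quad t=1,2, \tag{D.2}
$$
with $0^s:=0$. The factors in parentheses never vanish, since their two terms have different moduli. Also, $N(0)=0$ exactly when $\varepsilon$ is degenerate. So either both frailties are degenerate or neither is, which proves (ii).

If neither is, $N$ and $\tilde N$ are nonzero near $\xi=0$. Eliminating them from (D.2) gives
$$
(\Lambda_2^s-\Lambda_1^s)(\tilde\Lambda_1^s-\tilde\Lambda_0^s)=(\tilde\Lambda_2^s-\tilde\Lambda_1^s)(\Lambda_1^s-\Lambda_0^s)
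$$
on a line segment. Both sides are entire in $s$, so the identity holds everywhere. Comparing growth rates as $s\to+\infty$ yields $\Lambda_2\tilde\Lambda_1=\tilde\Lambda_2\Lambda_1$. With (D.1), this gives $\Lambda_1=\tilde\Lambda_1$, and hence $\Lambda_0=\tilde\Lambda_0$.

Now (D.2) gives $N=\tilde N$. Fourier uniqueness in the variable $\log h$ gives $\mu'=\tilde\mu'$. Since $\mu(0)=\tilde\mu(0)=1$ and $K(0)=\tilde K(0)=0$, we have $L=\tilde L$, so the frailty distributions agree.

#### Part 3 – The First Stage

The two structures now have the same probability of entry, $L(\Lambda_0e^{\eta(z,x)})$. Dividing the entrants' conditional distribution of $x$ by this probability and renormalizing gives
$$
G(dx-m(z))=\tilde G(dx-\tilde m(z)).
$$
Normalize $m(z_0)=\tilde m(z_0)=0$ as in Appendix B, so that $G=\tilde G$. No probability measure is invariant under a nonzero translation, so $m=\tilde m$ almost surely. Finally,
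$$
\eta(z,v+m(z))-\eta(z_0,v)=\beta m(z),
$$
and the same identity holds with $\tilde\beta$. Since $m(z)\ne0$ with positive probability, $\tilde\beta=\beta$. This proves (i). ∎
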